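# Minimum Cuts and the Accuracy of Two-Party Differentially Private Protocols for Symmetric Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob hold two columns of one database, over fixed finite alphabets, and want to compute a function of its contingency table with differential privacy. We determine, table by table and up to constant factors, what they can learn.

View the table as a weighted bipartite graph. For constant $\epsilon$, one protocol finds the row and column totals to within a constant. It finds each cell to within $O(\sqrt{1+c})$, where $c$ is the minimum cut separating the cell's row from its column. No $\epsilon$-differentially private protocol, with any number of rounds, distinguishes with vanishing error between two tables that agree to this precision. This gives the following results.

- For fixed $\epsilon$ and alphabets, one combinatorial parameter classifies all symmetric Boolean functions, total or partial. The optimal accuracy tends to $1$ exactly when the parameter tends to infinity, and to $1/2$ exactly when it tends to zero.
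- For binary columns and bounded $\epsilon$, the dependence on $\epsilon$ is also tight. The precision is $\sqrt s/\epsilon+1/\epsilon^2$, where $s$ is the second smallest of the four cells.
- For $n\ge2$ and bounded $\epsilon$, set disjointness has optimal accuracy $\frac12+\Theta(\min\{\epsilon/\sqrt n,\epsilon^2\})$.

The lower bounds come from a new linear inequality relating the probabilities of an event on three consecutive tables.

## 1 Introduction

Suppose that one hospital knows which of $n$ patients smoke, and another knows which of them have cancer. A trusted server with both columns could release all four joint counts with differential privacy (DP) and error $O(1/\epsilon)$. Without a server, each hospital's view of the protocol must be private with respect to the other's column [DN04]. How much accuracy does this cost?

Goyal, Mironov, Pandey and Sahai [GMPS13] asked whether every non-trivial functionality loses accuracy, and how large the loss must be. They found the exact accuracy of one AND gate and of one XOR gate. From this they deduced a gap for every Boolean function that depends on both inputs. Their argument uses a single embedded gate, so their bound does not grow stronger with $n$. It does not separate a function that keeps a constant advantage from one that can barely be computed better than by guessing.

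Bounds that grow with $n$ are known for particular functions. For example, estimating the inner product of uniformly random columns requires error $\Omega(\sqrt n)$ [MMP+10, HMST22]. This does not tell us which databases are hard. Nor does it settle whether the hospitals can distinguish "no smoker has cancer" from "many smokers do", since that task requires no estimate on typical inputs.

**Symmetric functionalities.** We study all functions that ignore the order of the records. Alice holds $x\in A^n$ and Bob holds $y\in B^n$, for fixed finite alphabets $A$ and $B$. A symmetric function depends only on the *contingency table* $T$, whose cell $(a,b)$ counts the positions with $x_i=a$ and $y_i=b$. This class includes counts, test statistics, and yes/no questions about the association between the two attributes.

### 1.1 Our Results

Regard $T$ as a weighted bipartite graph on $A\cup B$. Let $c_T(e)$ be the minimum cut between the endpoints of the cell $e$. For another table $T'$ of the same size, define

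$$
d_T(T')=\epsilon\,\|\text{margins of }T'-T\|_1+\max_e\frac{|T'_e-T_e|}{\rho_T(e)},
\qquad
\rho_T(e)=\frac1\epsilon\sqrt{c_T(e)+\frac1{\epsilon^2}} ,
$$

where the margins are the row and column totals. Throughout, $\epsilon$ is bounded above by an arbitrary constant, and hidden constants depend on that bound and on the alphabets.

**What can be learned from a table.** Two matching theorems show that $d$ measures what two-party protocols can resolve.

- An $(\epsilon,\delta)$-DP protocol with $\delta\le\epsilon^2/n$ distinguishes randomly ordered databases with tables $T$ and $T'$ with advantage $O(d_T(T'))$. If $\delta=0$ and $d_T(T')$ is bounded by *any* constant, the advantage is bounded away from $1$ (Theorem 2).
- One constant-round $\epsilon$-DP protocol locates every table, with probability $0.99$, to within distance $O(\epsilon^{-2})$. For binary alphabets the distance is $O(1)$ (Theorem 3).

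For fixed $\epsilon$, this one protocol is therefore optimal in the local minimax sense, for every symmetric statistic and at every database (Corollary 1).

**Boolean functions.** The *separation* of a symmetric Boolean function is the least distance $d$ between two tables on which it takes different values. Fix $\epsilon$ and take any sequence of such functions, total or partial. We prove that

$$
\text{accuracy}\to1\iff\text{separation}\to\infty,
\qquad
\text{accuracy}\to\tfrac12\iff\text{separation}\to0
$$

(Theorem 4). For total functions this is a structural zero-one law. A constant advantage survives exactly when the function is determined by the margins and by the cells of cuts that contain boundedly many records (Corollary 2). Equality and comparison of set sizes are of this kind. Every other total function loses its entire advantage in the limit, although a server always achieves accuracy $e^\epsilon/(1+e^\epsilon)$.

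**Disjointness.** For $n\ge 2$, set disjointness has optimal accuracy $\frac12+\Theta(\min\{\epsilon/\sqrt n,\epsilon^2\})$ (Theorem 5). Consequently any Boolean function that embeds $m\ge2$ AND gates, symmetric or not, has advantage $O(\epsilon/\sqrt m)$.

**Scope.** Our constants grow with the alphabets. For non-binary alphabets the two bounds differ by a factor $\epsilon^{-2}$, so they match only for constant $\epsilon$. All protocols are classical, and privacy is information-theoretic.

### 1.2 Our Techniques

The probability of a transcript is a product of one factor from each party. Lemma 2 of [GMPS13] combines this constraint with privacy to get a linear inequality for one gate. We prove a linear inequality that becomes stronger as the number of gates grows.

Suppose a path of cells contains at least $m$ records in each cell. We can add one record to the cell that closes the path into a cycle, and adjust the path so that no margin changes. Let $f_j$ be the probability of an event after $j$ such moves. For pure privacy we show

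$$
f_0f_2\ge\big(1-O(\epsilon^2/m)\big)f_1^2 .
$$

In the client-server setting the corresponding error term is of order $\epsilon$, however large $m$ is.

The difficulty is that the closing cell may be empty. Then the new database lies outside the support of the old distribution, and no likelihood ratio between the two inputs is available. We construct a substitute from the likelihood ratio of the *transcript* and alternating signs along the path. Because transcript probabilities factor, the alternating signs cancel all first-order interactions between two records. The second-order terms are bounded by conditional mutual informations. These have a bounded sum once a random subset of the records is revealed.

For the upper bound, the records that cross a cut are the positions where two locally computable bit strings differ. A private sketch counts them with error about the square root of their number. A preliminary round of randomized response lets the sketch also determine which cells they occupy.

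**Related Work.** Kairouz, Oh and Viswanath [KOV15] proved that randomized response is optimal when each party holds one bit. The inner-product bounds of [MMP+10, HMST22] extend by padding to tables whose four cells are all large. To our knowledge, no published $\sqrt n$ lower bound covers detecting an intersection against an empty cell. Nearly linear gaps are known for specially constructed functions [MMP+10, CGKM21]. Another line of work studies the cryptographic assumptions needed to close such gaps [HMSS19, HMST22, HMS+25].

Ghazi, Kamath and Sudan [GKS16] classified binary permutation-invariant functions by communication complexity, up to polynomial factors and an additive logarithm. Our zero-one law is in the spirit of the one for secure computation [CK91].

Several of our tools are borrowed:

- Conditioning on one party's symbol in each record comes from Bar-Yossef et al. [BJKS04].
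- Reducing correlations by revealing random coordinates is the pinning lemma of Montanari [Mon08] and of Raghavendra and Tan [RT12].
- Our padding step generalizes one in [GKS16].
- The sketches are those of [AMS99, CCF04, HSZZ06]. Private sketches for Hamming distance appear in [MPRV09, PS21].
- Local moduli as a benchmark for optimality come from [DL91, AD20].

## 2 Notation and Definitions

**Standard notation.** We write $\mathrm{SD}$, $\mathrm{KL}$ and $I$ for statistical distance, relative entropy and mutual information. The alphabets $A,B$ are disjoint, and $q=|A||B|$. We fix $\epsilon_0$ and assume $0<\epsilon\le\epsilon_0$. Hidden constants depend only on $A,B,\epsilon_0$ and on any subscripts.

**Definition 1 (Two-party privacy).** A protocol is $(\epsilon,\delta)$-DP if the following holds for each party and each input of that party. Changing one symbol of the other party's input changes the probability of any set of views from $p$ to at most $e^\epsilon p+\delta$. We write $\epsilon$-DP when $\delta=0$.

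The parties are semi-honest and computationally unbounded. The set of transcripts is countable, and the output is determined by the transcript. Public coins are chosen and sent by Alice.

Our lower bounds use only two facts. The transcript $\tau$ is private with respect to both inputs, and

$$
\Pr[\tau\mid x,y]=u_\tau(x)\,v_\tau(y)
$$

for nonnegative functions $u_\tau,v_\tau$. The second fact is called protocol compatibility in [GMPS13].

**Definition 2 (Tables and cuts).** The *records* are $Z_i=(x_i,y_i)$. The *cells* are the elements of $A\times B$, viewed as edges of the complete bipartite graph. A *cut* $\kappa$ is the set of cells with exactly one endpoint in some set of vertices. Its value is $T(\kappa)=\sum_{e\in\kappa}T_e$, and $c_T(e)=\min_{\kappa\ni e}T(\kappa)$. The quantities $\rho_T$ and $d_T$ are as in Section 1.1.

We write $\Pi(T)$ for the transcript of $\Pi$ on a uniformly ordered database with table $T$.

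**Definition 3 (Accuracy and separation).** Let $F$ be a non-constant $\pm1$-valued function on some set of tables of size $n$.

- $\mathsf{Acc}(F)$ is the supremum, over $\epsilon$-DP protocols, of the least probability of a correct output on an input in the domain of $F$.
- $\mathsf{Sep}(F)$ is the minimum of $d_T(T')$ over pairs in the domain with $F(T)\ne F(T')$.

**Two mechanisms.** *Geometric noise* takes the integer value $l$ with probability proportional to $e^{-\Theta(\epsilon)|l|}$. Its $p$-th absolute moment is $O_p(\epsilon^{-p})$.

*Randomized response* keeps a symbol with probability $\Theta(\epsilon)$ and otherwise replaces it by a uniform one. From the noisy symbol one gets an unbiased estimate, of magnitude $O(1/\epsilon)$, of the indicator of any symbol. Multiplying the two parties' estimates gives functions $g_e=O(\epsilon^{-2})$ of the noisy record $\tilde Z_i$ with

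$$
\mathbb E[g_e(\tilde Z_i)\mid Z_i]=\mathbf 1[Z_i=e].
$$

Whenever we compose a constant number of mechanisms, we divide the privacy budget among them.

**Lemma 1.** *Let $\Pi$ be $(\epsilon,\delta)$-DP. Fix at most two positions, and any distribution for the remaining records. Let $Q^+(\tau)$ and $Q^-(\tau)$ be the largest and smallest probability of $\tau$ over all assignments to the fixed positions. Call $\tau$* tame *if $0<Q^+\le2e^{4\epsilon}Q^-$, and in that case put $\omega=Q^+/Q^--1$. Then for every set $\mathcal E$ of transcripts,*

$$
\sum_{\tau\text{ not tame}}Q^+=O(\delta),
\qquad
\sum_{\tau\in\mathcal E\text{ tame}}\omega^2Q^+=O\Big(\delta+\epsilon^2\sum_{\tau\in\mathcal E}Q^-\Big).
$$

*If $\delta=0$, every possible transcript is tame and has $\omega=O(\epsilon)$.*

**Proof:** Put $X=\max(0,Q^+-e^{4\epsilon}Q^-)$. There are $O(1)$ pairs of assignments, and each pair differs in at most four symbols. Group privacy therefore gives $\sum_\tau X=O(\delta)$.

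If $\tau$ is not tame, then $Q^+\le2X$. If $\tau$ is tame, then $\omega\le e^{4\epsilon}-1+X/Q^-$ and $X/Q^-=O(1)$. Hence $\omega^2Q^+=O(\epsilon^2Q^-+X)$. When $\delta=0$ we have $X=0$. ∎

## 3 Geometric Analysis of Contingency Tables

We prove the three-point inequality in Sections 3.1 and 3.2. In Section 3.3 we use it to compare arbitrary tables.

### 3.1 Paths and independent records

Let $P$ be the set of cells on a simple path $a_1,b_1,a_2,b_2,\dots,a_\ell,b_\ell$, where $\ell\ge2$. Put

$$
\xi(a_s,b_s)=1,\qquad \xi(a_{s+1},b_s)=-1,
$$

and let $\xi=0$ off the path. The *closing cell* is $e^*=(a_1,b_\ell)$, and the *move* along $P$ is $\nu=\mathbf 1_{e^*}-\xi$.

The move has zero margins. Equivalently, for all functions $\alpha$ and $\beta$,

$$
\sum_{(a,b)\in P}\xi(a,b)\big(\alpha(a)+\beta(b)\big)=\alpha(a_1)+\beta(b_\ell).\tag{1}
$$

In particular $\sum_e\xi(e)=1$. In the next lemma, $Z_i:=e$ means that record $i$ is overwritten by $e$.

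**Lemma 2.** *Let $\Pi$ be an $(\epsilon,\delta)$-DP protocol on $m$ records whose symbols are vertices of $P$. Let $\mathcal E$ be a set of transcripts. Draw the records independently and uniformly from $P$, and put*

$$
p=\Pr[\mathcal E],\qquad
p_i=\sum_e\nu(e)\Pr[\mathcal E\mid Z_i:=e],
$$

$$
p_{ij}=\sum_{e,e'}\nu(e)\nu(e')\Pr[\mathcal E\mid Z_i:=e,\ Z_j:=e'].
$$

*Then for every real $\theta$,*

$$
\sum_{i\ne j}p_{ij}-2\theta\sum_ip_i+\theta^2p\ \ge\ -O\big(\epsilon^2mp+\delta m(m+|\theta|)\big).
$$

**Proof:** We introduce side information, used only in the analysis.

- The *hint* $H_j$ is $x_j$ or $y_j$, chosen by a fair coin.
- Draw $t$ uniformly from $[0,1]$, and put each position in a set $R$ independently with probability $t$.
- Let $D_j=(H_j,Z_j)$ if $j\in R$, and $D_j=H_j$ otherwise.

Write $D_{-i}$ for $t$ together with all $D_l$ for $l\ne i$. Define $D_{-ij}$ similarly.

Let $Q_i(\tau\mid e)$ be the probability of $\tau$ given $D_{-i}$ and $Z_i:=e$. Define $Q_{ij}(\tau\mid e,e')$ similarly. Lemma 1 applies to both, and gives the notions of $i$-tame and $ij$-tame transcripts.

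Define

$$
L_i=\frac{Q_i(\tau\mid e^*)}{Q_i(\tau\mid Z_i)},\qquad W_i=|P|\,\xi(Z_i)\,(L_i-1)
$$

when $\tau$ is $i$-tame, and put $W_i=0$ otherwise. Thus $W_i=O(1)$.

Fix $D_{-i}$ and an $i$-tame $\tau$. The contribution of $\tau$ to the conditional mean of $W_i$ is

$$
\sum_e\xi(e)\big(Q_i(\tau\mid e^*)-Q_i(\tau\mid e)\big)=\sum_e\nu(e)Q_i(\tau\mid e).
$$

Since $|L_i-1|\le\omega$, Lemma 1 gives

$$
\mathbb E[\mathbf 1_{\mathcal E}W_i]=p_i+O(\delta),\qquad
\mathbb E[\mathbf 1_{\mathcal E}W_i^2]=O(\epsilon^2p+\delta).\tag{2}
$$

Now consider two positions $i\ne j$. Given $D_{-ij}$, the other records are independent, and in each of them at least one symbol is fixed. Hence Alice's remaining symbols are independent of Bob's. Protocol compatibility gives

$$
Q_{ij}\big(\tau\mid(a,b),(a',b')\big)=U(a,a')\,V(b,b').
$$

For an $ij$-tame $\tau$, define $K$ and $K'$ by

$$
1+K(a,a')=\frac{U(a,a')U(a_1,a_1)}{U(a,a_1)U(a_1,a')},\qquad
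1+K'(b,b')=\frac{V(b,b')V(b_\ell,b_\ell)}{V(b,b_\ell)V(b_\ell,b')}.
$$

Both ratios lie between two positive constants. Let $J_{ij}$ be the largest value of $|K|$ or $|K'|$. Put $J_{ij}=0$ if $\tau$ is not $ij$-tame.

**Claim 1.** $\mathbb E[\mathbf 1_{\mathcal E}W_iW_j]=p_{ij}+O\big(\delta+\mathbb E[\mathbf 1_{\mathcal E}J_{ij}^2]\big)$.

*Proof of Claim 1.* Fix $D_{-ij}$. Transcripts that are not $ij$-tame contribute $O(\delta)$ to both sides, so fix an $ij$-tame $\tau$. It is also $i$-tame and $j$-tame for all $D_j$ and $D_i$, because $Q_i$ and $Q_j$ are averages of $Q_{ij}$.

Abbreviate $Q(e,e')=Q_{ij}(\tau\mid e,e')$, $Q^*=Q(e^*,e^*)$ and $J=J_{ij}$. For $e=(a,b)$ and $e'=(a',b')$, the definitions give

$$
Q(e,e')=\frac{Q(e,e^*)\,Q(e^*,e')}{Q^*}\,\big(1+K(a,a')\big)\big(1+K'(b,b')\big).\tag{3}
$$

Call a function of $(e,e')$ *left-null* if, for each $e'$, it has the form $\alpha(a)+\beta(b)$ with $\alpha(a_1)=\beta(b_\ell)=0$. By (1), its sum against $\xi(e)$ is zero. Define *right-null* symmetrically. The function $N_0=K+K'$ is both left-null and right-null.

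Average (3) over $Z_j$ given $D_j$. When $Z_i=e$, this yields

$$
L_i=\frac{Q^*}{Q(e,e^*)}\cdot\frac1{\tilde{\mathbb E}\big[(1+K(a,x_j))(1+K'(b,y_j))\big]}.
$$

Here $\tilde{\mathbb E}$ refers to the law of $Z_j$ given $D_j$, reweighted by $Q(e^*,Z_j)$. This law does not depend on $e$.

Expand the last fraction to first order, and average over $D_j$ given $Z_j=e'$. The average of $L_i$ is then

$$
\bar L_i=\frac{Q^*}{Q(e,e^*)}\big(1+N_1+O(J^2)\big),
$$

where $N_1=O(J)$ is left-null. Symmetrically,

$$
\bar L_j=\frac{Q^*}{Q(e^*,e')}\big(1+N_2+O(J^2)\big),
$$

where $N_2=O(J)$ is right-null.

Given $t$ and the two records, $D_i$ and $D_j$ are independent. So $\tau$ contributes

$$
\sum_{e,e'}\xi(e)\xi(e')\,Q(e,e')(\bar L_i-1)(\bar L_j-1)\tag{4}
$$

to the conditional mean of $W_iW_j$. By (3),

$$
\begin{aligned}
Q\bar L_i\bar L_j&=Q^*\,\big(1+N_0+N_1+N_2+O(J^2)\big),\\
Q\bar L_i&=Q(e^*,e')\big(1+N_0+N_1+O(J^2)\big),\\
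Q\bar L_j&=Q(e,e^*)\big(1+N_0+N_2+O(J^2)\big).
\end{aligned}
$$

Every term containing an $N$ vanishes in (4). In the second line we sum over $e$ first, and in the third over $e'$ first. What remains is

$$
\sum_{e,e'}\nu(e)\nu(e')Q(e,e')+O(Q^*J^2).
$$

By tameness, $Q^*=O(\Pr[\tau\mid D_{-ij}])$. Summing over $\tau\in\mathcal E$ and averaging over $D_{-ij}$ proves the claim.

**Claim 2.** *For every $i$,* $\sum_{j\ne i}\mathbb E[\mathbf 1_{\mathcal E}J_{ij}^2]=O(\epsilon^2p+\delta)$.

*Proof of Claim 2.* Condition throughout on one transcript $\tau$, and write $H=(H_1,\dots,H_m)$. Put

$$
I_j=I(Z_i;Z_j\mid D_{-ij},H_i,H_j).
$$

We first show that $\mathbb E[J_{ij}^2\mid\tau]=O(I_j)$. Fix a value of $D_{-ij}$ for which $\tau$ is $ij$-tame. Every pair of hints $(H_i,H_j)$ then has probability $\Omega(1)$.

Given the hints $b_s,b_{s'}$ with $s,s'<\ell$, the pair $(x_i,x_j)$ is distributed on $\{a_s,a_{s+1}\}\times\{a_{s'},a_{s'+1}\}$ proportionally to $U$. All four probabilities are $\Omega(1)$. If this distribution has mutual information $\iota$, then its determinant is $O(\sqrt\iota)$ by Pinsker's inequality. Thus

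$$
\left|\log\frac{U(a_s,a_{s'})\,U(a_{s+1},a_{s'+1})}{U(a_{s+1},a_{s'})\,U(a_s,a_{s'+1})}\right|=O(\sqrt\iota).
$$

Each $\log(1+K(a,a'))$ is a telescoping sum of these logarithms. The hints $a_{s+1},a_{s'+1}$ control $K'$ in the same way. Squaring and averaging gives $\mathbb E[J_{ij}^2\mid\tau]=O(I_j)$.

Next we bound $\sum_jI_j$. For $S\subseteq[m]\setminus\{i\}$, let $G(S)=I(Z_i;Z_S\mid H)$. With $R'=R\setminus\{i,j\}$, the chain rule gives

$$
I_j=\mathbb E\big[G(R'\cup\{j\})-G(R')\big].
$$

For fixed $t$, the sum of these increments over $j$ is the derivative of the polynomial $t\mapsto\mathbb E[G(R\setminus\{i\})\mid t]$. Integrating over $t$ gives

$$
\sum_{j\ne i}I_j=I(Z_i;Z_{-i}\mid H).
$$

This mutual information is at most the expected relative entropy of the law of $Z_i$ given $(\tau,Z_{-i},H)$ from its prior law given $H_i$. That prior is uniform on at most two cells.

Apply Lemma 1 to position $i$ with all other records fixed. If $\tau$ is tame, the relative entropy is at most the $\chi^2$-divergence, which is at most $\omega^2$. Otherwise it is at most $\log2$. Summing over $\tau\in\mathcal E$, weighted by probability, gives $O(\epsilon^2p+\delta)$. This proves Claim 2.

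To finish, expand

$$
0\le\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_iW_i-\theta\Big)^2\Big]
$$

and apply (2) and the two claims. ∎

### 3.2 The three-point inequality

**Theorem 1.** *Let $\Pi$ be $(\epsilon,\delta)$-DP. Let $S$ be a table with at least $m\ge2$ records in each cell of a path $P$, and let $\nu$ be the move along $P$. For a set $\mathcal E$ of transcripts, put $f_j=\Pr[\Pi(S+j\nu)\in\mathcal E]$. Then for every real $\sigma$,*

$$
f_2-2(1+\sigma)f_1+(1+\sigma)^2f_0\ \ge\ -O\big(\epsilon^2f_0/m+(1+|\sigma|)\delta\big).
$$

**Proof:** We build a protocol on $m$ records. The parties expand each record $(a_s,b_{s'})$ into a block of $2\ell-1$ records. The block consists of the record itself and, for each $1\le l<\ell$, two more:

- $(a_l,b_l)$ if $l<s$, and $(a_{l+1},b_l)$ otherwise;
- $(a_{l+1},b_l)$ if $l<s'$, and $(a_{l+1},b_{l+1})$ otherwise.

Each party can compute its own symbols in the block. The added records lie on $P$, and the block always has the same margins as $\mathbf 1_P$.

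An array supported on a path is determined by its margins. So the block has table $\mathbf 1_P$ if the original record lies on $P$. It has table $\mathbf 1_P+\nu$ if the original record is $e^*$.

The parties append fixed records with table $S-m\mathbf 1_P$, apply a public random permutation, and run $\Pi$. One original symbol affects at most $\ell$ symbols, so the new protocol is $(O(\epsilon),O(\delta))$-DP.

In the notation of Lemma 2,

$$
p=f_0,\qquad p_i=f_1-f_0,\qquad p_{ij}=f_2-2f_1+f_0 .
$$

Take $\theta=(m-1)\sigma$, divide by $m(m-1)$, and use $(m-1)/m\le1$ in the term $\theta^2p$. ∎

**Lemma 3.** *Suppose each of $S,S+\nu,\dots,S+w\nu$ has at least $m\ge2$ records in each cell of $P$. Then*

$$
\mathrm{SD}\big(\Pi(S),\Pi(S+w\nu)\big)=O\big(w\sqrt{\epsilon^2/m+\delta}\big).
$$

*If $\delta=0$, the relative entropy in either direction is $O(\epsilon^2w^2/m)$.*

**Proof:** Add Theorem 1 for $(\mathcal E,\sigma)$ to Theorem 1 for the complement of $\mathcal E$ and $-\sigma$. The second differences cancel, leaving

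$$
4\sigma(f_1-f_0)-\sigma^2\le O\big(\epsilon^2/m+(1+|\sigma|)\delta\big).
$$

Taking $\sigma=2(f_1-f_0)$ bounds the effect of one move. The triangle inequality handles $w$ moves.

Now let $\delta=0$, and let $\mathcal E$ be a single possible transcript. By group privacy, consecutive $f_j$ are positive and within a constant factor of each other. Taking $1+\sigma=f_{j+1}/f_j$ gives

$$
f_{j+1}^2/f_j\le f_{j+2}+O(\epsilon^2/m)f_j .\tag{5}
$$

Summing (5) over transcripts bounds the $\chi^2$-divergence between consecutive tables by $O(\epsilon^2/m)$. Since the likelihood ratios are bounded, the relative entropy in either direction obeys the same bound.

Inequality (5) also shows that $j\mapsto\log f_j+\eta j^2$ is convex for some $\eta=O(\epsilon^2/m)$. Hence

$$
\log\frac{f_0}{f_w}\le w\log\frac{f_0}{f_1}+\eta w^2,
\qquad
\log\frac{f_w}{f_0}\le w\log\frac{f_w}{f_{w-1}}+\eta w^2 .
$$

Average the first inequality under $\Pi(S)$ and the second under $\Pi(S+w\nu)$. ∎

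When no heavily populated path is available, we use the single-gate bound. This is the argument behind the XOR bound of [GMPS13].

**Lemma 4.** *Let $S'$ arise from $S$ by swapping Bob's symbols in two records. Then $\mathrm{SD}(\Pi(S),\Pi(S'))=O(\epsilon^2+\delta)$. If $\delta=0$, the probabilities of each transcript differ by a factor $e^{O(\epsilon^2)}$.*

**Proof:** Fix the two positions and all other records. Let $u_0,u_1$ be Alice's factors for the two orders of her symbols, and let $v_0,v_1$ be Bob's. The two transcript probabilities are

$$
\tfrac12(u_0v_0+u_1v_1)\qquad\text{and}\qquad\tfrac12(u_0v_1+u_1v_0).
$$

Their difference is $\frac12(u_0-u_1)(v_0-v_1)$. For a tame transcript this is at most $\omega^2Q^+$ in absolute value. Apply Lemma 1 and average. ∎

### 3.3 Arbitrary pairs of tables

**Theorem 2.** *Let $\Pi$ be $(\epsilon,\delta)$-DP on $n$ records, and let $T,T'$ be tables of size $n$.*

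1. *If $\delta\le\epsilon^2/n$, then $\mathrm{SD}(\Pi(T),\Pi(T'))=O(d_T(T'))$.*
2. *For every $r$ there is $\beta>0$, depending only on $r,A,B,\epsilon_0$, with the following property. If $\delta=0$ and $d_T(T')\le r$, then $\mathrm{SD}(\Pi(T),\Pi(T'))\le1-\beta$.*

**Proof:** Write $d=d_T(T')$ and $\Delta=T'-T$. Assume $d\le r$; for Part 1 it suffices to take $r=1$.

We connect $T$ to $T'$ by $O(1)$ legs. Each leg will have statistical distance $O_r(d)$. When $\delta=0$, each will also have relative entropy $O_r(1)$ in both directions.

Direct the positive cells of $\Delta$ from $A$ to $B$, and the negative cells from $B$ to $A$. This turns $\Delta$ into a nonnegative integer flow. Decompose it into at most $q$ paths and cycles with integer multiplicities. Adding any part of this decomposition to $T$ gives an array that lies entrywise between $T$ and $T'$.

The first leg adds all the paths. Their total multiplicity is at most $d/\epsilon$, and the resulting table has size $n$. So $O(d/\epsilon)$ records change, and group privacy gives the required bounds.

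Next we add the cycles. Suppose the current table is $S$, and we must add $w$ copies of a cycle $C$. For every cut $\kappa$,

$$
|S(\kappa)-T(\kappa)|\le\sum_{e\in\kappa}|\Delta_e|
\le\frac{qr}\epsilon\sqrt{T(\kappa)+\epsilon^{-2}}
\le\tfrac12T(\kappa)+O_r(\epsilon^{-2}).
$$

Hence $c_T(e)\le2c_S(e)+O_r(\epsilon^{-2})$ for all $e$. Put $c=\min_{e\in C}c_S(e)$. Since $w\le|\Delta_e|$ for every $e\in C$,

$$
w=O_r\big(d\,\epsilon^{-1}\sqrt{c+\epsilon^{-2}}\big).\tag{6}
$$

Let $M$ be a sufficiently large constant depending on $r$.

*Case $c\le M/\epsilon^2$.* Then $w=O_r(d/\epsilon^2)$. One copy of $C$ rotates Bob's symbols among $O(1)$ records, so it is a product of $O(1)$ swaps. Lemma 4 gives the required bounds.

*Case $c>M/\epsilon^2$.* Consider the graph of cells with $S_e\ge c/q$. The endpoints of every cell of $C$ are connected in this graph. Otherwise the cut around one component would contain that cell and have value less than $c$.

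Take a spanning tree of the component containing $C$. Each non-tree cell $e$ of $C$ closes a path in the tree; let $\nu_e$ be the move along that path. Then $C$ is a sum of the arrays $\pm\nu_e$. We add $\pm w\nu_e$ for one cell $e$ at a time, and each addition is a leg.

Every non-tree cell moves directly from its initial value to its final value. Every tree cell changes by at most $qw$. By (6), this is at most $c/(2q)$ when $M$ is large. So each tree cell retains at least $c/(2q)\ge2$ records throughout.

Apply Lemma 3, reversing the leg when the sign is negative. Since $\delta\le\epsilon^2/n\le\epsilon^2/c$, the statistical distance is $O(w\epsilon/\sqrt c)=O_r(d)$. When $\delta=0$, the relative entropies are $O_r(1)$.

Part 1 now follows from the triangle inequality.

For Part 2, suppose $\mathrm{KL}(\mu\|\mu')\le k$. Then an event with $\mu$-probability at least $\alpha$ has $\mu'$-probability at least $e^{-(k+1)/\alpha}$. Apply this along the $O(1)$ legs. Every event of probability at least $1/2$ under $\Pi(T)$ then has probability $\Omega_r(1)$ under $\Pi(T')$. This bounds the statistical distance away from $1$. ∎

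## 4 A Matching Protocol

**Lemma 5.** *For every $\gamma>0$, a constant-round $\epsilon$-DP protocol estimates the Hamming distance $h$ of two bit strings with error $O_\gamma(\epsilon^{-1}\sqrt{h+\epsilon^{-2}})$, except with probability $\gamma$.*

**Proof:** Using public random signs, each party sends the signed sum of its bits plus geometric noise. Let $D$ be the difference of the two messages, and put $k=1+\lfloor\epsilon^2D^2\rfloor$.

We have $\mathbb ED^2=h+O(\epsilon^{-2})$. Also, a sum of $h\ge1$ random signs takes any one value with probability $O(1/\sqrt h)$. So, except with probability $\gamma/2$,

$$
\Omega_\gamma(\epsilon^2h)\le k\le O_\gamma(1+\epsilon^2h).
$$

Next the parties publicly assign each position a uniformly random bucket in $[k]$ and a fresh sign. Each party sends its noisy signed sum in every bucket. One bit affects only one of these sums.

Let $D_1,\dots,D_k$ be the differences, and let $v$ be the variance of the noise in each. The estimate $\sum_l(D_l^2-v)$ has mean $h$ and variance

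$$
O\big(h^2/k+h/\epsilon^2+k/\epsilon^4\big)=O_\gamma\big(h/\epsilon^2+1/\epsilon^4\big).
$$

Chebyshev's inequality completes the proof. ∎

**Theorem 3.** *For every $\gamma>0$, a constant-round $\epsilon$-DP protocol outputs a set $\mathcal S$ of tables with the following guarantee. On every input with table $T$, except with probability $\gamma$, the set contains $T$, and every $T'\in\mathcal S$ has $d_T(T')=O_\gamma(\epsilon^{-2})$. If $|A|=|B|=2$, the bound is $O_\gamma(1)$.*

**Proof:** Write $\rho(\kappa)=\epsilon^{-1}\sqrt{T(\kappa)+\epsilon^{-2}}$. The protocol makes $O(1)$ estimates, and we give each a failure probability that is a small multiple of $\gamma$.

First the parties announce their margins with geometric noise. The error is $O_\gamma(1/\epsilon)$.

Suppose $\kappa$ is defined by the vertex set $X$. A record crosses $\kappa$ exactly when the bits $\mathbf 1[x_i\in X]$ and $\mathbf 1[y_i\in X]$ differ. So Lemma 5 estimates the value of every cut with error

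$$
O_\gamma(\rho(\kappa))\le T(\kappa)/2+O_\gamma(\epsilon^{-2}).
$$

In particular, the parties learn every $\rho(\kappa)$ up to a constant factor. For each cell $e$, they choose the cut $\kappa_e\ni e$ with the least estimate. Then $\rho(\kappa_e)=\Theta_\gamma(\rho_T(e))$.

Next they publish noisy records $\tilde Z_i$ by randomized response. Let $N_{\kappa,z}$ be the number of positions that cross $\kappa$ and have $\tilde Z_i=z$. This is a Hamming distance on a public set of positions, so Lemma 5 estimates it with error $O_\gamma(\rho(\kappa))$.

For $e\in\kappa$, the sum $\sum_zg_e(z)N_{\kappa,z}$ has mean $T_e$ and variance $O(T(\kappa)/\epsilon^4)$. Take $\kappa=\kappa_e$ and substitute the estimated counts. This estimates $T_e$ with error $O_\gamma(\epsilon^{-2}\rho_T(e))$.

The parties know all these error bounds up to constant factors. They output the set of tables that are consistent with every estimate, using suitably enlarged bounds. This proves the general statement.

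For binary alphabets, each of the six pairs of cells is a cut. Let $\kappa$ be the pair with the least estimate, so that $\rho(\kappa)=O_\gamma(\min_e\rho_T(e))$.

- If $\kappa$ is a diagonal, its value and the margins determine all four cells linearly.
- If $\kappa$ is the row $a$, Bob publishes his symbols by randomized response. For each value of Bob's noisy symbol, Alice sends a noisy count of the positions with that value and with $x_i=a$. A linear combination with coefficients $O(1/\epsilon)$ estimates a cell of that row, with variance $O(T(\kappa)/\epsilon^2+\epsilon^{-4})$. The margins then give the other cells.
- If $\kappa$ is a column, exchange the roles of the parties.

In each case all four cells are known to within $O_\gamma(\rho(\kappa))$. ∎

For a binary table, the minimum cut is the sum of the two smallest cells. So $\min_e\rho_T(e)=\Theta(\sqrt s/\epsilon+1/\epsilon^2)$, where $s$ is the second smallest cell.

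For a real function $f$ on tables, define its local modulus by

$$
\mathrm{mod}_f(T,r)=\max\{|f(T')-f(T)|:\ d_T(T')\le r\}.
$$

**Corollary 1.** *Fix the alphabets and $\epsilon$. There are constants $r,\beta>0$ such that the following hold.*

1. *One $\epsilon$-DP protocol estimates every $f$, on every input with table $T$, with error at most $\mathrm{mod}_f(T,r)$ with probability $0.99$.*
2. *For every $f$, every $T$ and every $\epsilon$-DP protocol, there is an input whose table $T'$ has $d_T(T')\le r$ and on which the error is at least $\mathrm{mod}_f(T,r)/2$ with probability at least $\beta/2$.*

**Proof:** For Part 1, evaluate $f$ on any member of $\mathcal S$. For Part 2, apply Theorem 2(2) to $T$ and a table attaining the modulus. A protocol that is more accurate on both would distinguish them with advantage greater than $1-\beta$. ∎

## 5 Boolean Functions

### 5.1 Classification by separation

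**Theorem 4.** *Fix the alphabets and $\epsilon$. Let $F_n$ be a sequence of non-constant symmetric Boolean functions, total or partial. Then:*

1. *$\mathsf{Acc}(F_n)\to1$ if and only if $\mathsf{Sep}(F_n)\to\infty$.*
2. *$\mathsf{Acc}(F_n)\to1/2$ if and only if $\mathsf{Sep}(F_n)\to0$.*

Three of the four implications follow from the preceding sections. If $F(T)\ne F(T')$, then any protocol has accuracy at most $\frac12+\frac12\mathrm{SD}(\Pi(T),\Pi(T'))$. Theorem 2(1) therefore gives

$$
\mathsf{Acc}(F)\le\tfrac12+O(\mathsf{Sep}(F)).\tag{7}
$$

Theorem 2(2) shows that bounded separation keeps the accuracy away from $1$. Conversely, suppose the separation exceeds the radius in Theorem 3. Then, with probability $1-\gamma$, every member of $\mathcal S$ in the domain of $F$ has the correct value.

It remains to obtain a constant advantage from an arbitrarily small constant separation. Here a single protocol must handle tables that lie well within one another's noise.

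For an integer $m\ge0$, the *$m$-pattern* of $T$ records the following for each cut $\kappa$. If $T(\kappa)\le m$, it lists the entries of $T$ on $\kappa$. Otherwise it records only that $T(\kappa)>m$. The number of patterns is bounded in terms of $m$ and the alphabets.

Call a cell *heavy* if $c_T(e)>m$. The pattern determines which cells are heavy, and it determines the entries of all other cells.

**Lemma 6.** *Fix the alphabets, $\epsilon$ and $g>0$. There is $c>0$ such that $\mathsf{Sep}(F)\ge g$ implies $\mathsf{Acc}(F)\ge\frac12+c$.*

**Proof:** In this proof, constants may depend on $\epsilon$ and $g$ but not on $n$.

It suffices to compute from a private transcript a number $X$, bounded by a constant $M$, such that $|\mathbb EX-F(T)|\le1/2$ on the domain of $F$. Alice then announces $1$ with probability $(1+X/M)/2$.

We use three independent stages and a large constant $m$. Below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$, $F$ and $T$.

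*Stage 1: heavy cells.* Estimate all cuts and choose $\kappa_e$ as in Theorem 3. Let $k_e$ be twice the estimate of $T(\kappa_e)$, rounded up and taken to be at least $1$. By Lemma 5, with probability $1-o(1)$ every heavy cell satisfies

$$
m<T(\kappa_e)\le k_e\le4c_T(e).
$$

For each cell $e$, place the positions independently in $k_e$ public random buckets. In each bucket $j$, compute an unbiased estimate $Y_j$ of the number of its records in cell $e$. To do so, publish noisy records. For each noisy value $z$, run the second step of Lemma 5 with $k=1$ on the positions of bucket $j$ with that value, using the bits that define $\kappa_e$. Combine the results with the weights $g_e(z)$.

If $N_j$ records in the bucket cross $\kappa_e$, then $\mathbb E|Y_j|^p=O((1+N_j)^{2p})$ for $p\le4$. Repeat twice with the same buckets and fresh coins, obtaining $Y_j'$ and $Y_j''$. Put

$$
S_e=\frac1{\sqrt{k_e}}\sum_jY_j,\qquad V_e=\frac1{2k_e}\sum_j(Y_j'-Y_j'')^2 .
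$$

For a heavy cell, the $N_j$ are binomial with mean at most $1$, and they are negatively associated. By Chebyshev's inequality, $k_e^{-1}\sum_j(1+N_j)^8$ is below a fixed constant with probability $1-o(1)$.

Condition on scales and buckets for which these bounds hold. Then:

- The variables $S_e$ are independent, with means $T_e/\sqrt{k_e}$.
- Their variances $v_e$ are at most a constant $v_0$ that does not depend on $m$.
- The third absolute central moments of the summands of $S_e$ add up to $o(1)$.
- $\mathbb E|V_e-v_e|=o(1)$.

Fix a pattern $\pi$, margins $\mu$ and the scales $k_e$. Consider the tables in the domain of $F$ that have this pattern and these margins, and that satisfy $4c_T(e)\ge k_e$ on all heavy cells. Map each such table to the vector $(T_e/\sqrt{k_e})_{e\text{ heavy}}$.

Two of these tables agree on all other cells. So if their $F$-values differ, their images are at distance $\Omega(1)$. Hence there is a function $\Psi$ with values in $[-1,1]$ and Lipschitz constant $O(1)$ that equals $F$ on all the images.

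Choose a Schwartz function $\varphi$ on $\mathbb R$ with integral $1$ and compactly supported Fourier transform. Rescale it so that convolving $\Psi$ with $\varphi$ in every coordinate changes $\Psi$ by at most $1/8$.

For $v\in[0,v_0]$, let $\varphi_v$ have Fourier transform $\hat\varphi(\zeta)e^{v\zeta^2/2}$. Convolving $\varphi_v$ with a centered Gaussian of variance $v$ gives back $\varphi$. For a vector $\mathbf v=(v_e)$, let $\Psi_{\mathbf v}$ be the convolution of $\Psi$ with $\varphi_{v_e}$ in each coordinate $e$. This function, its first three derivatives, and its derivatives in $\mathbf v$ are bounded independently of $m$.

Define $X_{\pi,\mu}=\Psi_{\mathbf V}(\mathbf S)$, with each $V_e$ clipped to $[0,v_0]$. Put $X_{\pi,\mu}=0$ if $\mu$ is not the margin vector of a table.

Suppose $\pi$ and $\mu$ are the true pattern and margins. Replacing $\mathbf V$ by $\mathbf v$ changes the mean by $o(1)$. So does replacing each $S_e$ by a Gaussian with the same mean and variance, by Lindeberg's replacement argument. After these replacements the mean is within $1/8$ of $F(T)$. We therefore fix $m$ so large that

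$$
|\mathbb EX_{\pi,\mu}-F(T)|\le1/4
$$

for the true $\pi$ and $\mu$.

*Stage 2: margins.* The parties announce their margins with geometric noise, whose probabilities are proportional to $\alpha^{|l|}$ for some $\alpha<1$. Convolution with this noise is inverted by the operator

$$
G\ \longmapsto\ \frac{(1+\alpha^2)G(z)-\alpha G(z-1)-\alpha G(z+1)}{(1-\alpha)^2}.
$$

Apply it in each coordinate to the function $\mu\mapsto X_{\pi,\mu}$, and evaluate at the noisy margins. The result $X_\pi$ is bounded. Its mean over the noise is $X_{\pi,\mu}$ at the true margins.

*Stage 3: the pattern.* For each cut $\kappa$, publish a fresh set of noisy records. Let $N_\kappa$ be the histogram of the noisy records at the positions that cross $\kappa$. Its total is $T(\kappa)$.

Consider a candidate list of entries on $\kappa$ with total $j\le m$. If $N_\kappa$ has total $j$ and its noisy records are $z_1,\dots,z_j$, sum $\prod_lg_{e_l}(z_l)$ over all sequences $(e_1,\dots,e_j)$ with the candidate histogram. If the total is different, use zero. This is a bounded, unbiased estimate of the indicator that the candidate list is correct.

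That estimate depends only on the entries of $N_\kappa$ truncated at $m+1$. So does the indicator of $T(\kappa)>m$. Multiplying over the cuts gives a bounded, unbiased estimate of the indicator of each pattern.

Each entry of $N_\kappa$ is a Hamming distance. To compute its truncation, hash the positions into $b$ buckets and count the buckets in which the two parties' parities differ.

This fails with probability $O((m+1)^2/b)$. If the distance is at most $m+1$, failure requires a collision. Otherwise, set aside $m+1$ of the differing positions. If the rest produce at least $2m+2$ odd buckets, the count stays above $m$. If they produce fewer, then with the stated probability the positions set aside land in distinct even buckets.

The parties send these constantly many parity bits by randomized response. Any bounded function of these bits has a bounded unbiased estimate, obtained by inverting the noise on each bit. Thus, for any $\eta>0$, we obtain bounded estimates $\psi_\pi$ whose means are within $\eta$ of the pattern indicators.

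Finally, put $X=\sum_\pi X_\pi\psi_\pi$. The stages are independent, so $\mathbb EX=\sum_\pi\mathbb EX_\pi\,\mathbb E\psi_\pi$. For small enough $\eta$, this is within $1/2$ of $F(T)$. ∎

This completes the proof of Theorem 4.

### 5.2 A zero-one law for total functions

The *width* of a total function $F$ is the least $m\ge0$ such that $F(T)$ is determined by the margins and the $m$-pattern of $T$.

**Corollary 2.** *Fix the alphabets and $\epsilon$. A family of non-constant total symmetric Boolean functions has accuracy bounded away from $1/2$ if and only if it has bounded width. A function of width $w\ge1$ has accuracy at most $\frac12+O(\epsilon/\sqrt w)$.*

**Proof:** Let $F$ have width $w\ge1$. Some tables $T,T'$ with $F(T)\ne F(T')$ share their margins and their $(w-1)$-pattern. They differ only on cells whose minimum cuts are at least $w$ in both tables.

For $j=0,\dots,n$, round every entry of $T+(j/n)(T'-T)$ up or down while preserving the margins. This is possible by the integrality of bipartite flows.

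Consecutive rounded tables differ by at most $3$ in each cell, and only on cells whose minimum cuts are at least $w-q$. Their distance is therefore $O(\epsilon/\sqrt w)$. The value of $F$ changes at some step, so (7) gives the stated bound.

Conversely, let $F$ have any width $w\ge0$, and suppose $F(T)\ne F(T')$. If the margins differ, then $d_T(T')\ge\epsilon$. Otherwise the tables differ on a cut $\kappa$ whose value is at most $w$ in one of them.

Put $h=T(\kappa)$. Some cell of $\kappa$ changes by at least $\max(1,h-w)/q$, and its minimum cut in $T$ is at most $h$. Hence $\mathsf{Sep}(F)=\Omega_\epsilon(1/\sqrt{w+1})$, and Lemma 6 applies. ∎

### 5.3 Analysis of the disjointness functionality

**Theorem 5.** *For $n\ge2$, deciding whether $x,y\in\{0,1\}^n$ have a common $1$ has optimal accuracy*

$$
\tfrac12+\Theta\big(\min\{\epsilon/\sqrt n,\ \epsilon^2\}\big).
$$

*The upper bound on accuracy also holds for $(\epsilon,\delta)$-DP protocols with $\delta\le\epsilon^2/n$, even under the promise that there is at most one common $1$.*

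**Proof:** Take the table with $T_{11}=0$ and $T_{10}=T_{01}=\max(1,\lfloor n/3\rfloor)$, and with the remaining records in $T_{00}$. One swap creates a single intersection and preserves the margins. Every cell has $\rho_T(e)=\Omega(\sqrt n/\epsilon+\epsilon^{-2})$. Theorem 2(1) gives the upper bound on accuracy.

For the protocol, put $\theta_0=c\min\{\epsilon/\sqrt n,\epsilon^2\}$, where $c$ is a small constant. Bob uses randomized response to give Alice unbiased estimates $w_j=O(1/\epsilon)$ of his bits. Alice computes

$$
G_\theta=\prod_{j:\,x_j=1}\big(1+(e^{\mathrm i\theta}-1)w_j\big),
\qquad
\Phi=\int_0^12(1-t)\,\mathrm{Im}\,G_{t\theta_0}\,dt .
$$

Each factor has squared modulus

$$
1+2w_j(w_j-1)(1-\cos\theta)=1+O(\theta^2/\epsilon^2).
$$

Hence $|G_\theta|\le2$ for $0\le\theta\le\theta_0$. Changing one bit of $x$ changes $\Phi$ by $O(\theta_0/\epsilon)=O(c\epsilon)$.

If the inputs have $h$ common ones, then $\mathbb EG_\theta=e^{\mathrm i\theta h}$. So $\mathbb E\Phi=0$ when $h=0$. When $h\ge1$, put $a=h\theta_0$. Then

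$$
\mathbb E\Phi=\frac{2(a-\sin a)}{a^2}\ge c_1\min\{a,1/a\}\ge c_1\theta_0
$$

for an absolute constant $0<c_1\le1$. The last step uses $n\theta_0^2\le1$.

Alice announces an intersection with probability $\frac12+\frac1{10}(\Phi-c_1\theta_0/2)$. This probability lies in $[1/4,3/4]$, so her message is $\epsilon$-DP when $c$ is small. Her answer is correct with probability at least $\frac12+c_1\theta_0/20$ on every input. ∎

This bound extends beyond symmetric functions. Say that a Boolean function *embeds $m$ AND gates* if there are two inputs, with $m$ designated bits in each, and a value $b$ with the following property. Flip a subset of Alice's designated bits and a subset of Bob's. The function equals $b$ when the two index sets are disjoint, and differs from $b$ when they share exactly one index.

For $m=1$, this is the embedding on adjacent inputs used in [GMPS13]. For $m\ge2$, restricting a protocol to these inputs preserves its privacy. Theorem 5 therefore bounds its accuracy by $\frac12+O(\epsilon/\sqrt m)$.
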